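# Dual-Threshold Delay Optimal Scheduling over Multi-State Channels: A Proof by One Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract**—A transmitter can save power by waiting for a good channel, at the price of queueing delay. Wang, Liu, Chen and Ephremides found that the least delay under an average power constraint is attained by a dual-threshold policy that randomizes in at most one state. We give a short, self-contained proof in their model: bounded i.i.d. batch arrivals, an independent i.i.d. finite-state channel, at most one departure per slot, and no buffer overflow. The proof covers every power budget that admits a finite delay. It rests on one observation: staying silent instead of transmitting inserts a detour into the path of the queue, and this detour can be moved to a lower level. Moving one detour gives both thresholds, and trading two detours against each other gives the single randomized state. No Lagrange multiplier, value function or convexity induction is used.

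## I. Introduction

Latency and energy efficiency compete on a fading link, because packets that wait for a better channel are cheaper to send. An optimal scheduler must therefore watch both the queue and the channel, and it is much easier to compute and implement when it is described by thresholds. Wang, Liu, Chen and Ephremides [1, Theorem 5] gave such a description for bursty traffic on a multi-state channel. A packet is sent when the channel state exceeds a threshold, the threshold does not increase with the queue length, and at most one state needs randomization.

Earlier proofs of results of this kind fall into two groups. The first uses Lagrangian relaxation and dynamic programming [2]–[6]. Typically, power is given a price, and convexity or submodularity of a value function is proved by induction and carried over to the average cost problem. The constraint must then be restored by finding a suitable price and mixing two policies. This last step rests on the theory of constrained Markov decision processes [7], [8] or, for finite buffers, on the geometry of the delay-power region [5], [6]. The method is general, and it also handles adaptive rates and correlated inputs.

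The second group works with a Linear Programming (LP) formulation [1], [9]. In [1], the channel threshold is obtained by exchanging LP variables. The queue threshold is obtained by returning to a Lagrangian and a convexity induction, and a third argument addresses randomization.

In this paper, all three conclusions come from one construction inside the LP. Suppose that the scheduler holds $l$ packets. A transmission takes the queue to $l-1$ at once, whereas silence takes it there after a detour. If the scheduler sometimes transmits with $k<l$ packets and sometimes stays silent with $l$ packets in the same channel state, we swap the two decisions and run the detour $l-k$ levels lower. It takes the same time and power, and fewer packets wait. The only estimate required is that the detour is dominated by a multiple of the stationary law. Apart from that, we use only the Markov property, compactness and linear algebra.

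Several ingredients are known. The closest idea is that of Stidham and Weber [10], who proved monotonicity for unconstrained queues that fall one level at a time by studying first-passage costs. Lowering an entire policy by one level appears in [5, Corollary 1], and exchanging two channel states at a fixed queue length appears in [1]. State-action frequencies and their compactness are classical [11], as is bounding randomization by counting constraints [12]. What we add is the use of a lowered first passage as a feasible direction of the constrained problem, which removes dynamic programming and duality from the proof.

Section II describes the model, and Section III the policies. Section IV gives the LP. Section V proves the dual-threshold theorem, with two supporting proofs placed in the appendices. Section VI gives two examples that delimit the statement, and Section VII concludes. We write $(k,w)\prec(l,v)$ if $k\le l$, $w\le v$ and the two pairs differ. The array with a single $1$ at position $(k,w,s)$ is denoted by $\delta_{k,w,s}$.

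## II. System Model

We use the model of [1]. In slot $n$, a batch of $a[n]$ packets arrives and the channel is in state $h[n]$. The two sequences are i.i.d. and independent of each other, with
$$\Pr\{a[n]=m\}=\theta_m\quad(0\le m\le M),\qquad \Pr\{h[n]=w\}=\eta_w\quad(1\le w\le W).$$
The arrival rate is $\bar a=\sum_m m\theta_m>0$. Sending a packet in channel state $w$ takes power $P_w$, where $P_1>\dots>P_W>0$. If $s[n]\in\{0,1\}$ packets are sent, the queue evolves as
$$t[n]=q[n-1]+a[n],\qquad q[n]=t[n]-s[n].\tag{1}$$
We say that slot $n$ *begins* at level $q[n-1]$, has *state* $(t[n],h[n])$, and *ends* at level $q[n]$.

In [1], the buffer capacity $K$ is assumed large enough that overflow never occurs, and the analysis uses (1). We make this assumption explicit by requiring $t[n]\le K$, and we allow $K$ to be finite or infinite. If batches of two or more packets occur, a run of them overflows any finite buffer, so the assumption then means $K=\infty$. The same proof covers both cases.

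## III. Probabilistic Scheduling Policy

A policy $f$ transmits with probability $f_{k,w}\in[0,1]$ in state $(k,w)$, where $f_{0,w}=0$. Under $f$, the sequence $q[n]$ is a Markov chain. As in [1], we optimize over pairs consisting of a policy $f$ and a stationary distribution $\pi$ of its chain:
$$\min_{(f,\pi)}\ D=\frac1{\bar a}\sum_j j\pi_j\qquad\text{s.t.}\quad \mathbb E\big[P_{h[n]}s[n]\big]\le P_{\rm aver},\quad \Pr\{t[n]>K\}=0.\tag{2}$$
Here $D$ is the average delay, by Little's law, and the constraints refer to the stationary chain. *Throughout, we assume that (2) has a feasible solution with finite delay.*

## IV. Delay and Power Tradeoff

### A. LP Formulation

Consider absolutely summable real arrays $u(k,w,s)$, indexed by a state and an action, with $u(0,w,1)=0$. We think of $u$ as counting slots. The number of slots that end at level $j$ is
$$\pi_j(u)=\sum_w\big[u(j,w,0)+u(j+1,w,1)\big],$$
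and we set $\pi_j(u)=0$ for $j<0$. We call $u$ a *flow* if
$$u(k,w,0)+u(k,w,1)=\eta_w\sum_m\theta_m\,\pi_{k-m}(u)\qquad\text{for all }(k,w).\tag{3}$$
Flows may have negative entries, and they form a linear space. The time, power and queueing cost of an array are
$$N(u)=\sum u(k,w,s),\qquad P(u)=\sum sP_w\,u(k,w,s),\qquad Q(u)=\sum(k-s)\,u(k,w,s).$$
The LP is
$$\min\ Q(z)\quad\text{over flows } z\ge0 \text{ with } N(z)=1,\ P(z)\le P_{\rm aver},\ \text{and } z(k,w,s)=0 \text{ for } k>K.\tag{4}$$
A policy $f$ *matches* $z$ if $z(x,1)=f_x\,[z(x,0)+z(x,1)]$ for every state $x$. Every feasible $z$ has a matching policy.

**Lemma 1.** *If $(f,\pi)$ is feasible for (2), then the stationary law $z$ of $(t[n],h[n],s[n])$ is feasible for (4). If $z$ is feasible for (4) and $f$ matches it, then $(f,\pi(z))$ is feasible for (2) and has stationary law $z$. In both cases $Q(z)=\bar aD$.*

*Proof:* For a stationary law, (3) expresses that $q[n-1]$, $a[n]$ and $h[n]$ are independent and that $q[n-1]$ has the same law as $q[n]$. Conversely, draw $q[0]$ from $\pi(z)$. By (3) and the matching condition, $(t[1],h[1],s[1])$ has law $z$, so $q[1]$ again has law $\pi(z)$. The costs and the remaining constraints agree by definition. ∎

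### B. Choice of an Optimal Solution

The optimum need not be unique, so we break ties. Among the optimal solutions of (4), keep those of least power. Among these, call a solution *preferred* if it maximizes $\|z\|^2=\sum z(k,w,s)^2$.

**Lemma 2.** *A preferred optimal solution exists.*

*Proof:* Choose $c<\infty$ such that the set $F$ of feasible $z$ with $Q(z)\le c$ is nonempty. The constraints of (4) are closed in $\ell^1$, and $Q$ is lower semicontinuous on nonnegative arrays by Fatou's lemma. Hence $F$ is closed. Every $z\in F$ has mass at most $c/n$ on the entries with $k>n$, so $F$ is compact. The minimizers of $Q$ therefore form a nonempty compact set, on which $P$ and $\|\cdot\|^2$ are continuous. ∎

## V. Dual-Threshold-Based Policy

We first construct the detours. We then move one detour to obtain the thresholds, and combine two detours to limit randomization.

### A. Descents and Detours

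Let $z$ be an optimal solution of (4), let $f$ match it, and put $\pi=\pi(z)$. Take a level $l\ge1$ with $\pi_l>0$. The *descent from $l$* is the path of the queue under $f$, started at $q[0]=l$ and stopped when a slot first ends at $l-1$. Let $e_l(k,w,s)$ be the expected number of its slots with state $(k,w)$ and action $s$.

The queue falls by at most one level per slot. Hence every slot of the descent begins at level $l$ or higher, and $e_l$ vanishes for $k<l$. Also $N(e_l)\ge1$. The next lemma says that a small multiple of the descent can be removed from $z$.

**Lemma 3.** *There is a finite constant $C$, depending on $l$, such that $e_l\le Cz$ entrywise. In particular, the descent ends almost surely, and $N(e_l)$, $P(e_l)$ and $Q(e_l)$ are finite.*

*Proof:* See Appendix A. ∎

For $1\le k\le l$, lower the whole descent by $l-k$ levels, keeping its arrivals, channel states and actions. This gives a path from $k$ to $k-1$. Denote its expected counts by $e_{l\to k}$, and define the *detour*
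$$d^{\,l}_{k,w}=\delta_{k,w,0}+e_{l\to k}-\delta_{k,w,1}.\tag{5}$$
Adding it to a flow replaces a transmission in state $(k,w)$ by a silent slot followed by the lowered descent.

**Lemma 4.** *The detour $d=d^{\,l}_{k,w}$ is a flow, and*
$$N(d)=N(e_l),\qquad P(d)=P(e_l)-P_w,\qquad Q(d)=Q(e_l)+1-(l-k)N(e_l).\tag{6}$$

*Proof:* Let $\nu_j$ be the expected number of slots of the lowered descent that begin at level $j$. Whether a slot belongs to the descent is known before its arrivals and channel state are drawn. Hence, for every state $(i,v)$,
$$e_{l\to k}(i,v,0)+e_{l\to k}(i,v,1)=\eta_v\sum_m\theta_m\,\nu_{i-m}.\tag{7}$$
The same holds with $d$ on the left, since the two $\delta$ terms cancel there.

Each slot begins where the previous one ends. The list of ending levels is thus the list of beginning levels with one $k$ replaced by $k-1$. The two $\delta$ terms undo this replacement, so $\pi(d)=\nu$, and (3) follows.

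For (6), lowering preserves time and power, and it removes $l-k$ packets from each slot. The $\delta$ terms contribute $0$, $-P_w$ and $1$ to $N$, $P$ and $Q$, respectively. ∎

### B. Threshold Structure on Both Dimensions

**Lemma 5.** *Let $z$ be a preferred optimal solution. If $z(k,w,1)>0$ and $(k,w)\prec(l,v)$, then $z(l,v,0)=0$.*

*Proof:* Suppose that $z(l,v,0)>0$. Then $l\ge k\ge1$ and $\pi_l>0$. Move a detour from $(l,v)$ to $(k,w)$ by setting
$$z'=z+\varepsilon\big(d^{\,l}_{k,w}-d^{\,l}_{l,v}\big).$$
This is a flow with no mass above $K$. The terms subtracted from $z$ are $\varepsilon(e_l+\delta_{k,w,1}+\delta_{l,v,0})$, so Lemma 3 gives $z'\ge0$ for small $\varepsilon>0$. By (6),
$$N(z')=1,\qquad P(z')=P(z)-\varepsilon(P_w-P_v),\qquad Q(z')=Q(z)-\varepsilon(l-k)N(e_l).\tag{8}$$
Since $w\le v$, the flow $z'$ is feasible. If $k<l$, it has smaller delay than $z$. If $k=l$, then $w<v$, and it has the same delay and smaller power. Both cases contradict the choice of $z$. ∎

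### C. At Most One Randomized State

**Lemma 6.** *Let $z$ be a preferred optimal solution. At most one state $x$ has both $z(x,0)>0$ and $z(x,1)>0$.*

*Proof:* Suppose that two distinct states $x=(k,w)$ and $y=(l,v)$ have this property. Then $k,l\ge1$ and $\pi_k,\pi_l>0$. Two homogeneous linear equations in three unknowns have a nonzero solution, so we can choose $(\alpha,\beta,\gamma)\ne0$ such that the flow
$$u=\alpha\,d^{\,k}_{k,w}+\beta\,d^{\,l}_{l,v}+\gamma z$$
satisfies $N(u)=P(u)=0$.

We check that $u\neq0$. The arrays $z$, $e_k$ and $e_l$ all divide each state between the two actions according to $f$. Hence only the $\delta$ terms at $x$ contribute to
$$f_x\,u(x,0)-(1-f_x)\,u(x,1),$$
and this expression equals $\alpha$. The corresponding expression at $y$ equals $\beta$. Thus $u=0$ would force $\alpha=\beta=0$, and then $\gamma=0$.

By Lemma 3 and the choice of $x$ and $y$, the array $|u|$ is bounded by a multiple of $z$. So both $z\pm\varepsilon u$ are feasible for small $\varepsilon>0$, and optimality forces $Q(u)=0$. These two solutions have the same delay and power as $z$. However,
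$$\|z+\varepsilon u\|^2+\|z-\varepsilon u\|^2=2\|z\|^2+2\varepsilon^2\|u\|^2,$$
so one of them has larger norm than $z$, a contradiction. ∎

### D. The Optimal Policy

We can now prove Theorem 5 of [1], together with the thresholds on the queue length.

**Theorem 1.** *Suppose that problem (2) has a feasible solution with finite delay. Then it has an optimal solution $(f^*,\pi^*)$ with the following properties.*

1. *There are channel thresholds $T_1\ge T_2\ge\cdots$ in $\{0,\dots,W\}$ such that $f^*_{k,w}=0$ for $w<T_k$ and $f^*_{k,w}=1$ for $w>T_k$. There are also queue thresholds $I_1\ge\dots\ge I_W$ in $\{1,2,\dots\}\cup\{\infty\}$ such that $f^*_{k,w}=0$ for $k<I_w$ and $f^*_{k,w}=1$ for $k>I_w$.*
2. *With the convention $f^*_{k,0}=0$, the transmission probability is nonzero in at most one of the threshold states $(k,T_k)$. In particular, $f^*$ randomizes in at most one state.*

*Proof:* Let $z$ be a preferred optimal solution, and call a state $x$ *active* if $z(x,1)>0$. Define
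$$f^*_y=\begin{cases}1,&\text{if } x\prec y \text{ for some active }x,\\[2pt] \dfrac{z(y,1)}{z(y,0)+z(y,1)},&\text{otherwise, with } 0/0=0.\end{cases}$$
No state $(0,w)$ is active, so $f^*_{0,w}=0$. By Lemma 5, $f^*$ matches $z$. By Lemma 1, it is optimal together with $\pi^*=\pi(z)$.

If $f^*_x>0$, then $x$ is active or lies above an active state. Therefore
$$f^*_x>0\ \text{ and }\ x\prec y\quad\Longrightarrow\quad f^*_y=1.\tag{9}$$
Put
$$T_k=\max\{w: f^*_{k,w}<1\},\qquad I_w=\min\{k: f^*_{k,w}>0\},$$
where $\max\emptyset=0$ and $\min\emptyset=\infty$. By (9), these are thresholds in the stated sense. Also by (9), $f^*$ is nondecreasing in both indices, so both sequences of thresholds are nonincreasing. This proves 1).

Finally, $f^*_{k,T_k}<1$ for every $k$. If this probability is nonzero, then $z$ gives positive mass to both actions in state $(k,T_k)$. By Lemma 6, this happens for at most one $k$, which proves 2). ∎

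*Remark.* If $\theta_0>0$, as holds whenever $\bar a<1$, then $\pi^*$ is the only stationary distribution of $f^*$. Indeed, an active state exists because $\bar a>0$. Let $k_0$ be the least queue length in an active state. By (9), the chain can step down from every level $j\ge k_0$. Since $f^*$ vanishes below $k_0$, any arrival raises a level $j<k_0-1$. Thus $k_0-1$ can be reached from every level, which implies uniqueness.

The tie-breaking rule keeps the proof short, but the threshold structure does not depend on it. Every optimal policy has this structure on the states that it visits.

**Proposition 1.** *The conclusion of Lemma 5 holds for every optimal solution of (4).*

*Proof:* See Appendix B. ∎

## VI. Numerical Examples

Two exact examples explain the form of Theorem 1. Neither is used in its proof. In both, $\theta_0=\theta_1=1/2$.

*Overflow must be excluded.* Take a finite $K\ge2$, with $W=1$, $P_1=1$ and $P_{\rm aver}=1/4$. Suppose that a packet arriving at a full buffer is dropped at no cost. The power then equals the rate of accepted packets, which is $(1-\pi_K)/2$. The budget forces $\pi_K\ge1/2$, so the mean queue length is at least $K/2$. Equality holds exactly when $\pi_0=\pi_K=1/2$, and this distribution is stationary exactly when $f_{1,1}=1$ and $f_{K,1}=0$. Hence no optimal policy of this lossy model has a queue threshold, however large $K$ is.

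*Some optimal policies randomize twice.* Return to problem (2), with $K=W=3$, $\eta_w=1/3$ and $(P_1,P_2,P_3)=(5,4,1)$. For every feasible $z$, the distribution $\pi$ is supported on $\{0,1,2\}$. Arrivals that raise the queue from $k$ to $k+1$ balance the transmissions that lower it again. Thus $\sum_w z(k+1,w,1)=\pi_k/2$, and so $\sum_w z(k,w,0)=\pi_k/2$. Moreover, $z(1,1,0)\le(\pi_0+\pi_1)/6$ by (3).

Charge every slot with $t[n]\ge1$ for a transmission, and then subtract the charges of the silent slots. This gives
$$P(z)\ \ge\ \frac{10}{3}\Big(1-\frac{\pi_0}{2}\Big)-\Big(2\pi_1+\frac{\pi_0+\pi_1}{6}\Big)-\frac52\pi_2\ =\ \frac32-\frac{Q(z)}3 .$$
With $P_{\rm aver}=85/66$, it follows that $Q(z)\ge7/11$. The policy
$$f_{1,\cdot}=(0,\tfrac12,1),\qquad f_{2,\cdot}=(\tfrac12,1,1),\qquad f_{3,\cdot}=(1,1,1)$$
has $\pi=(5,5,1)/11$, power $85/66$ and mean queue length $7/11$. It is optimal and randomizes in two states. So part 2) of Theorem 1 cannot be extended to all optimal policies.

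## VII. Conclusion

For a queue without overflow, with i.i.d. arrivals and channel states and at most one departure per slot, we have derived the dual-threshold theorem of [1] from a single family of flows. Moving a detour to a lower level saves delay, and moving it to a worse channel state saves power. Two randomized states would supply two detours, which can be traded without changing either cost. The argument relies on unit departures and memoryless inputs, and we make no claim for adaptive rates or correlated channels.

## Appendix A: Proof of Lemma 3

Let $\mu$ be the probability under $f$ of a step from $l$ to $l-1$. We first show that $\mu>0$. Otherwise the chain cannot leave $\{l,l+1,\dots\}$, so the stationary chain never enters this set either. The slots that end in the set are then almost surely those that begin in it. Their part of $z$, namely the entries with $k-s\ge l$, is therefore itself a flow, of mass at least $\pi_l>0$. Since $l\ge1$, this part remains a flow when lowered by one level. Lowering it preserves all constraints of (4) and reduces $Q$, contradicting optimality.

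Each slot that begins at $l$ ends the descent with probability $\mu$. The expected number of such slots in the descent is thus at most $1/\mu$. Cut the descent just before each of them. By the Markov property, the expected number of slots in one piece that begin at level $j$ is at most
$$g_j=\sum_{n\ge0}\Pr\{q[n]=j\ \text{ and }\ q[1],\dots,q[n]\ne l\mid q[0]=l\}.$$

We have $\pi_l\,g_j\le\pi_j$, by the following standard argument [13, Section 1.7]. In the stationary chain, split the event $\{q[r]=j\}$ according to the last visit to $l$ at a time in $\{0,\dots,r\}$, discarding the paths with no such visit. This shows that $\pi_j$ is at least $\pi_l$ times the sum of the terms of $g_j$ with $n\le r$. Now let $r\to\infty$.

Consequently, the expected number of slots of the descent that begin at $j$ is at most $\pi_j/(\mu\pi_l)$. Given its beginning level, a slot has the same law in the descent as in the stationary chain. Hence $e_l\le z/(\mu\pi_l)$. ∎

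## Appendix B: Proof of Proposition 1

Lemmas 3 and 4 hold for every optimal $z$, and (8) excludes a violation with $k<l$. It remains to exclude the case $z(l,w,1)>0$ and $z(l,v,0)>0$ with $w<v$.

Lower the descent from $l$ by all $l$ levels. Its last slot, and only that slot, would now transmit from an empty queue. Make that slot silent. The resulting path begins and ends at level $0$, so its lists of beginning and ending levels agree. By the argument for (7), its expected counts form a flow $c\ge0$, with
$$N(c)=N(e_l),\qquad Q(c)=Q(e_l)+1-l\,N(e_l).$$

Consider
$$z'=z+\varepsilon\big(d^{\,l}_{l,w}-d^{\,l}_{l,v}\big)+\varepsilon^2\big(c-d^{\,l}_{l,v}\big).$$
For small $\varepsilon>0$, Lemmas 3 and 4 show that $z'$ is a nonnegative flow with $N(z')=1$ and no mass above $K$. Its power is $P(z)-\varepsilon(P_w-P_v)+O(\varepsilon^2)$, so it is feasible. But $Q(z')=Q(z)-\varepsilon^2\,l\,N(e_l)<Q(z)$, a contradiction. ∎
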